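\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\xo}{x^{\circ}}
\newcommand{\uo}{u^{\circ}}
\newcommand{\CR}{\mathcal{R}}
\begin{document}

\title{Integral-Type Event-Triggered Predictive Control with Asymptotically Optimal Competitive Ratio for Smooth Contracting Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper compares event-triggered predictive control, on each disturbance signal, with the best transmission schedule chosen in hindsight. The plant is nonlinear with bounded additive disturbance, and each message is a state from which the controller generates an open-loop plan. The cost is $\delta$ per message plus the integrated $p$th power of the state and input deviations from the continuously updated loop. The plans are assumed to come from a smooth feedback law that is contracting on a compact ellipsoid and regular with observability index $\nu$. This holds near the equilibrium for generic linearizations, and excludes the nonsmooth laws caused by active constraints. As $\delta\to0$, the best competitive ratio of any causal scheme, deterministic or randomized, is shown to be
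\[
\Big(\frac1{p+1}+\sum_{i=1}^{\nu-1}\frac{p}{pi+1}+o(1)\Big)\frac{\ln(1/\delta)}{\ln\ln(1/\delta)}.
\]
It is attained by a deterministic mechanism that uses the error integral to choose both when to transmit and which state to transmit. If $\nu\ge2$ and every message must be the measured state, then no trigger achieves a ratio of smaller order than $\delta^{-1/(p+1)}$, even against a hindsight schedule with the same restriction. Periodic sampling already achieves that order.
\end{abstract}

\section{Introduction}
Event-triggered control is meant to spend communication only when the disturbance that actually occurs calls for it. Early designs compare the current error with a constant threshold~\cite{astrom} or a state-dependent one~\cite{tabuada}. In~\cite{lunze}, a model at the actuator imitates the continuous feedback loop between events. The triggering condition can be checked on a time grid~\cite{heemels}, and it can involve the integral of the error~\cite{mousavi}.

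Model predictive control (MPC) suits this setting because one message produces a whole input trajectory. Robust event-triggered MPC for nonlinear plants was developed in~\cite{lishi}. Sun, Chen and Shi~\cite{sun} replaced its pointwise test by the integral of the prediction error and gave conditions for feasibility and stability. Their evidence for a communication saving is a Monte Carlo comparison. This leaves two questions. How close can any trigger come to the best schedule for the disturbance at hand? Does integrating the error get there?

Known optimality results fall into two groups. (1) \textbf{Average-case and worst-case results.} Optimal triggers have been studied for linear plants with Gaussian noise~\cite{astrom,andren}. For the $\ell_2$ gain of linear plants, event triggering cannot, under mild assumptions, improve both the gain and the worst-case rate of periodic control~\cite{antunes}. Neither criterion compares a trigger with the best schedule for an individual signal. (2) \textbf{Comparisons with hindsight.} These are known for online tracking, where a receiver holds a constant value that does not influence the tracked signal. Hard error bounds are treated in~\cite{yi}. For accumulated absolute error of an integer signal with update price $C$, Bienkowski and Schmid~\cite{bienkowski} obtained the optimal order $\log C/\log\log C$, an order also found in online facility location~\cite{fotakis}. Usami~\cite{usami} carried this lower bound over to trackers that can only copy the current observation, and proved a linear lower bound for them under a hard error radius. These tracking models have no plant, no prediction and no feedback.

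We answer both questions in closed loop, in the limit of a small message price $\delta$. The plans must come from a smooth, contracting and regular feedback law (Assumptions~\ref{a1} and~\ref{a2}), and performance is the deviation from the continuously updated loop. There are three contributions.
\begin{enumerate}
\item An integral-type scheme that transmits a \emph{fitted} state is constructed. It is feasible and practically stable, and on every disturbance its cost is within a factor $(H_{p,\nu}+o(1))\ln(1/\delta)/\ln\ln(1/\delta)$ of the hindsight optimum, up to an additive constant (Theorems~\ref{th:stab} and~\ref{th:upper}).
\item No causal scheme improves the constant $H_{p,\nu}$ (Theorem~\ref{th:lower}). The constant depends on the plant only through an observability index $\nu$. For the exponent $p=1$ used in~\cite{sun}, it is the $\nu$th harmonic number minus $1/2$.
\item For $\nu\ge2$, every causal scheme that transmits the \emph{measured} state, as those of~\cite{lishi,sun} do, has competitive ratio at least of order $\delta^{-1/(p+1)}$. Periodic sampling attains this order (Theorem~\ref{th:ms}).
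\end{enumerate}
Thus, for $\nu\ge2$, changing only the triggering condition cannot improve the order of the ratio. Using the error integral also to select the message improves it exponentially, and to the exact asymptotic optimum.

Section~\ref{s2} states the problem and Section~\ref{s3} describes the scheme. Section~\ref{s4} contains the main theorems. An example is given in Section~\ref{s5}, and Section~\ref{s6} concludes.

\noindent\textbf{Notations:} A matrix $P\succ0$ is fixed. We write $|x|=\sqrt{x^\top Px}$ for states and disturbances, and $|\cdot|$ is the Euclidean norm otherwise. Let $\Omega(r)=\{x:|x|\le r\}$. The letters $C,c$ denote positive constants that may change from line to line. They depend only on the plant, the controller, the disturbance bound and $p$, never on $\delta$, the time, the initial state or the disturbance signal. All statements involving $\delta$ are for sufficiently small $\delta$, and
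\[
\ell=\ln(1/\delta),\qquad \lambda=\ln\ell,\qquad \gamma_q=p(q-1)+1 .
\]

\section{Problem Formulation}\label{s2}
The plant is
\begin{equation}\label{plant}
\dot x=f(x,u)+\omega,\qquad x\in\R^n,\quad u\in\mathcal U\subset\R^m,
\end{equation}
where $f$ is smooth and globally Lipschitz with $f(0,0)=0$. The disturbance is any measurable signal with $|\omega(t)|\le\rho$. Let $\Omega=\Omega(\epsilon)$, and let $\kappa$ be a smooth feedback law on a neighborhood of $\Omega$ with $\kappa(0)=0$. Put $F(x)=f(x,\kappa(x))$ and let $\phi_t$ be the flow of $F$.

\begin{assumption}\label{a1}
We have $\kappa(\Omega)\subset\mathcal U$. For some $\mu>0$, $(x-z)^\top P(F(x)-F(z))\le-\mu|x-z|^2$ for all $x,z\in\Omega$, and $0<\rho\le\mu\epsilon/2$.
\end{assumption}

Then $\phi_t$ maps $\Omega$ into itself and contracts distances by the factor $e^{-\mu t}$. Initial states lie in $\Omega(\epsilon/2)$. The \emph{continuously updated loop}
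\[
\dot x^\circ=F(\xo)+\omega,\qquad \xo(0)=x(0),\qquad \uo=\kappa(\xo)
\]
stays in $\Omega(\epsilon/2)$. As in~\cite{lunze}, it is the behavior to be imitated.

A \emph{schedule} is a sequence of times $0=t_0<t_1<\cdots\to\infty$ with $t_{k+1}-t_k\le T$, where $T$ is the prediction horizon, together with messages $\xi_k\in\Omega$. The controller predicts from $\xi_k$ and applies the plan
\begin{equation}\label{plan}
u(t)=\kappa(\phi_{t-t_k}(\xi_k)),\qquad t_k\le t<t_{k+1}.
\end{equation}
The schedule is \emph{measured-state} if $\xi_k=x(t_k)$ for all $k$.

\begin{remark}
Plans have the form~\eqref{plan} in infinite-horizon MPC with a smooth optimal feedback, and in linear-quadratic MPC with the Riccati terminal weight and inactive constraints. They also have this form when the terminal controller of a dual-mode scheme~\cite{michalska} is run on the predicted state. Letting the prediction start from a state other than the measured one is familiar from tube MPC~\cite{mayne}.
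\end{remark}

Fix $p\in[1,\infty)$. Let $N(t)$ count the transmissions in $[0,t)$. The cost of a schedule is
\begin{equation}\label{cost}
J(t)=\delta N(t)+\int_0^t\big(|x-\xo|^p+|u-\uo|^p\big)\dd s .
\end{equation}
For given $x(0)$ and $\omega$, let $J^*(t)$ be the infimum of $J(t)$ over all schedules.

A \emph{causal scheme} produces a schedule whose part with $t_k\le t$ depends, measurably, only on $x(0)$, on $\omega|_{[0,t)}$ and on a private random seed. It is $\CR$-competitive if there is a constant $b_0$ such that
\[
\mathbb E J(t)\le\CR J^*(t)+b_0\qquad\text{for all }t,\ x(0),\ \omega .
\]
Let $\CR(\delta)$ be the infimum of such $\CR$ over causal schemes. Define $\CR_{\rm ms}(\delta)$ in the same way, with both the scheme and the infimum $J^*$ restricted to measured-state schedules.

Put $\kappa_0=\kappa$, $\kappa_{i+1}=(D\kappa_i)F$ and $O_q=(\kappa_0,\dots,\kappa_{q-1})$. Thus $\kappa_i(\xi)$ is the $i$th initial time derivative of the plan generated by $\xi$.

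\begin{assumption}\label{a2}
(a) There is an open set $\mathcal V\supset\kappa(\Omega(\epsilon/2))$ such that, for all $\xi\in\Omega$ and $v\in\mathcal V$, some $\xi'\in\Omega$ satisfies $\kappa(\xi')=v$ and $|\xi'-\xi|\le C|v-\kappa(\xi)|$.

(b) For some integer $\nu\ge1$, the ranks of $DO_1,\dots,DO_\nu$ are constant near the origin, start at $m$, and strictly increase. Moreover, $|\kappa_\nu(x)-\kappa_\nu(z)|\le C|O_\nu(x)-O_\nu(z)|$ for $x,z\in\Omega$.
\end{assumption}

The next lemma checks the assumptions from the Jacobians $A=D_xf(0,0)$, $B=D_uf(0,0)$ and $K=D\kappa(0)$.

\begin{lemma}\label{lem:local}
Suppose that $0\in\operatorname{int}\mathcal U$, $\operatorname{rank}K=m$ and $(A+BK)^\top P+P(A+BK)\prec0$. Let $r_i$ be the rank of the stacked matrix $(K;KA;\dots;KA^{i-1})$, and let $\nu$ be the least $i$ with $r_{i+1}=r_i$. Assume either that $f$ and $\kappa$ are linear, or that $r_i=\min\{im,n\}$ for all $i$. Then Assumptions~\ref{a1} and~\ref{a2} hold for sufficiently small $\epsilon$ and then sufficiently small $\rho$.
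\end{lemma}
\begin{IEEEproof}
Assumption~\ref{a1} follows from continuity of $DF$ and convexity of $\Omega$. We have $D\kappa_i(0)=K(A+BK)^i$, so $DO_i(0)$ has rank $r_i$. In the linear case the ranks are constant and $\kappa_\nu$ is a linear function of $O_\nu$. In the other case the ranks are maximal, hence locally constant, and $O_\nu$ is an immersion, hence locally bi-Lipschitz. This gives (b).

For (a), let $K^+$ be a right inverse of $K$. Given $\xi\in\Omega$ and $b=K\bar x$ with $|\bar x|\le3\epsilon/4$, put
\[
d=K^+(b-K\xi),\qquad a=\frac{4|d|}{\epsilon+4|d|},\qquad \xi^+=(1-a)(\xi+d)+a\bar x .
\]
Then $K\xi^+=b$, $|\xi^+|\le\epsilon$ and $|\xi^+-\xi|\le9|d|$. On $\Omega$, the map $\tilde\kappa(x)=\kappa(x)-Kx$ has size $O(\epsilon^2)$ and Lipschitz constant $O(\epsilon)$. Hence $\mathcal V=\operatorname{int}K\Omega(0.6\epsilon)$ contains $\kappa(\Omega(\epsilon/2))$, and for $v\in\mathcal V$ the construction applies with $b=v-\tilde\kappa(\xi)$. It moves $\xi$ by at most $C|v-\kappa(\xi)|$, with $C$ independent of $\epsilon$. The new residual is $v-\kappa(\xi^+)=\tilde\kappa(\xi)-\tilde\kappa(\xi^+)$, which is smaller by a factor $O(\epsilon)$. Iterating, as in the Lyusternik--Graves theorem~\cite{dontchev}, gives $\xi'$ as a limit.
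\end{IEEEproof}

The condition $r_i=\min\{im,n\}$ is generic and gives $\nu=\lceil n/m\rceil$. For a single input it says that $(A,K)$ is observable. From now on, Assumptions~\ref{a1} and~\ref{a2} are in force, and
\begin{equation}\label{H}
H_{p,\nu}=\frac1{p+1}+\sum_{i=1}^{\nu-1}\frac p{pi+1}.
\end{equation}

\section{Integral-Type Event-Triggered Predictive Control}\label{s3}
\subsection{Optimization Problems}
The sensor knows $x$ and $u$. It obtains $\xo=x-e$ by integrating $\dot e=f(x,u)-F(x-e)$ from $e(0)=0$. It also maintains a \emph{reference} $z$. This is a right-continuous curve in $\Omega$ that obeys $\dot z=F(z)$ except at a locally finite set of reset times. The \emph{reference error} is
\[
\eta=\uo-\kappa(z).
\]
To \emph{refit} the reference on a past interval $[s,t)$, the sensor finds
\begin{equation}\label{fit}
\zeta\in\arg\min_{\xi\in\Omega}\int_s^t|\uo(r)-\kappa(\phi_{r-s}(\xi))|^p\dd r
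\end{equation}
and sets $z(t)=\phi_{t-s}(\zeta)$.

The reference does not depend on the applied input, so sending it would leave the plant without feedback. The message is therefore the corrected state
\begin{equation}\label{msg}
\xi_k\in\arg\min\big\{|\xi-z(t_k)|:\ \xi\in\Omega,\ \kappa(\xi)=\kappa(x(t_k))-\eta(t_k)\big\}.
\end{equation}
Ties in both problems are broken lexicographically.

\subsection{Integral-Type Event-Triggered Mechanism}
The mechanism has two triggering levels and two time steps:
\[
\theta=\delta/\lambda^2,\qquad\Theta=\lambda\delta,\qquad\tau=2^{-\bar\jmath}\,T,\qquad h=2^{-\lceil\log_2\lambda\rceil}T .
\]
Here $\bar\jmath$ is the least integer for which $\tau^{p+1}\le\theta$. For small $\delta$, $h$ is a multiple of $\tau$.

Time is divided into \emph{epochs}, the first starting at $0$. When an epoch starts at $s$, the reference is reset to $z(s)=\xo(s)$. The epoch is divided into \emph{windows}
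\[
I_0=[s,s+\tau),\qquad I_j=[s+2^{j-1}\tau,\ s+2^j\tau),\quad1\le j\le\bar\jmath .
\]
At each multiple $t$ of $\tau$ with $\inf I_j<t\le\sup I_j$, the sensor evaluates $E=\int_{\inf I_j}^t|\eta|^p$ and applies two rules.
\begin{itemize}
\item[(T1)] If $E\ge\Theta$ or $t=s+T$, a new epoch starts at $t$.
\item[(T2)] Otherwise, if $t=\sup I_j$ and $E>\theta$, the reference is refitted on $I_j$.
\end{itemize}
A message is sent at every reset of the reference and at every multiple of $h$. Windows are truncated when their epoch ends, and we write $E_j=\int_{I_j}|\eta|^p$.

\begin{theorem}\label{th:etm}
The mechanism satisfies $\tau\le t_{k+1}-t_k\le h$ and $\sup|\eta|\le C\lambda^3\tau$. In every epoch, $E_0\le C\theta$ and $E_j\le C\Theta$ for all $j$.
\end{theorem}
\begin{IEEEproof}
The bounds on $t_{k+1}-t_k$ hold by construction. For every trajectory $z$ of $F$ in $\Omega$, the function $\uo-\kappa(z)$ is $C$-Lipschitz. Since $\eta$ vanishes when an epoch starts, $E_0\le C\tau^{p+1}\le C\theta$.

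Consider a grid point $t$ after the rules have been applied. Either $\eta(t)=0$, or the trajectory now in force has error integral less than $\Theta$ over $[t-\tau,t]$. Indeed, (T1) did not fire, and refitting cannot increase the integral over the window. Hence $|\eta|\le(\Theta/\tau)^{1/p}+C\tau$ on $[t,t+\tau)$, and so $\tau\sup|\eta|^p\le C\Theta$. The level $\Theta$ can be exceeded only during one grid step, which gives $E_j\le C\Theta$. The bound on $\eta$ follows from $\Theta=\lambda^3\theta\le C\lambda^3\tau^{p+1}$.
\end{IEEEproof}

\subsection{The Closed-Loop System}
The closed loop consists of~\eqref{plant}, \eqref{plan} and Algorithm~\ref{alg}. The algorithm is deterministic and causal. It does not use $\rho$, $\mu$ or $\nu$.

\begin{algorithm}
\caption{Integral-type triggering with fitted states}\label{alg}
\begin{algorithmic}[1]
\STATE Start an epoch at $t=0$ and send $\xi_0=x(0)$.
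\FOR{$t=\tau,2\tau,\dots$}
\STATE Apply (T1) and (T2).
\IF{the reference was reset, or $t$ is a multiple of $h$}
\STATE Send the message~\eqref{msg}; the controller switches to its plan~\eqref{plan}.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Main Results}\label{s4}
\subsection{Feasibility and Stability Analysis}
The following lemma turns any accurate reference into an accurate closed loop. It will be used for Algorithm~\ref{alg} and also for hindsight schedules.

\begin{lemma}\label{lem:track}
There are constants $h_0\in(0,T]$ and $\eta_0>0$ with the following property. Let $z$ be any reference with $\sup|\eta|\le\eta_0$. Let the times $t_k$ include its resets and satisfy $t_{k+1}-t_k\le h_0$. Choose $\xi_k$ by~\eqref{msg}; when $z(t_k)=\xo(t_k)$, the choice $\xi_k=x(t_k)$ is also allowed. Then all messages exist, $x$ stays in $\Omega$, $\sup|x-\xo|\le C\sup|\eta|$, and
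\[
J(t)\le\delta N(t)+C\int_0^t|\eta|^p\dd s .
\]
\end{lemma}
\begin{IEEEproof}
Let $e=x-\xo$ and $g=u-\kappa(x)$. By compactness, there are $e_0\in(0,\epsilon/2)$ and $\eta_0>0$ such that $|e|\le e_0$ and $|\eta|\le\eta_0$ imply $\kappa(x)-\eta\in\mathcal V$. We work up to the first time at which $|e|=e_0$. Until then, Assumption~\ref{a2}(a) makes~\eqref{msg} feasible. For either choice of message, at time $t_k$ we have
\[
\kappa(\xi_k)-\kappa(z)=\kappa(x)-\kappa(\xo),\qquad|\xi_k-z|\le C|e| .
\]
On $[t_k,t_{k+1})$, write $\hat x=\phi_{t-t_k}(\xi_k)$. The function
\[
g+\eta=[\kappa(\hat x)-\kappa(z)]-[\kappa(x)-\kappa(\xo)]
\]
vanishes at $t_k$. The first bracket has derivative $\kappa_1(\hat x)-\kappa_1(z)$, of norm at most $C|e(t_k)|$. The second has derivative $D\kappa(x)\dot e+(D\kappa(x)-D\kappa(\xo))\dot x^\circ$. Here $\dot x^\circ$ is bounded and $|\dot e|\le C(|e|+|g|)$. Using $|e(t_k)|\le|e(s)|+\int_{t_k}^s|\dot e|$ and integrating, we obtain
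\[
|g(t)+\eta(t)|\le C\int_{\max\{0,t-h_0\}}^t(|e|+|g|)\dd s ,
\]
with $C$ independent of $h_0\le T$. Assumption~\ref{a1} gives $\frac{\mathrm d}{\mathrm dt}|e|\le-\mu|e|+C|g|$ almost everywhere, and $e(0)=0$. By Young's inequality, in both $L^p(0,t)$ and $L^\infty(0,t)$,
\[
\|e\|\le C\|g\|,\qquad\|g\|\le\|\eta\|+Ch_0(\|e\|+\|g\|).
\]
For small $h_0$ this yields $\|e\|+\|g\|\le C\|\eta\|$. After decreasing $\eta_0$, the level $e_0$ is never reached. The cost bound follows from $|u-\uo|\le|g|+C|e|$.
\end{IEEEproof}

\begin{theorem}[Feasibility and stability]\label{th:stab}
Under Assumptions~\ref{a1} and~\ref{a2} and for small $\delta$, every optimization problem in Algorithm~\ref{alg} has a solution. For all $t\ge0$ we have $u(t)\in\mathcal U$, $x(t)\in\Omega$ and
\[
|x(t)|\le e^{-\mu t}|x(0)|+\rho/\mu+C\lambda^3\delta^{1/(p+1)} .
\]
\end{theorem}
\begin{IEEEproof}
Problem~\eqref{fit} is solvable by compactness. As $\delta\to0$, both $h$ and $\lambda^3\tau$ tend to zero, so Theorem~\ref{th:etm} allows us to apply Lemma~\ref{lem:track}. It remains to note that $|\xo(t)|\le e^{-\mu t}|x(0)|+\rho/\mu$ and $\kappa(\Omega)\subset\mathcal U$.
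\end{IEEEproof}

\subsection{Competitive Analysis}
We first bound how quickly two plans can separate.

\begin{lemma}\label{lem:extra}
Let $d(t)=\kappa(\phi_t(\xi))-\kappa(\phi_t(\xi'))$ with $\xi,\xi'\in\Omega$. For $0<r\le R\le T$ and $1\le q\le\nu$,
\[
\int_0^R|d|^p\le C\Big(\frac Rr\Big)^{\gamma_q}\int_0^r|d|^p+CR^{\gamma_{q+1}} .
\]
For $q=\nu$ the last term can be omitted.
\end{lemma}
\begin{IEEEproof}
Put $S(r)=\sum_{i<q}|d^{(i)}(0)|r^i$ and $\bar d(r)=(r^{-1}\int_0^r|d|^p)^{1/p}$. Note that $S(R)\le(R/r)^{q-1}S(r)$. Since $\Omega$ is compact, $d$ differs from its Taylor polynomial of degree $q-1$ by at most $Ct^q$. Equivalence of norms on polynomials, after rescaling, gives
\[
cS(r)\le\bar d(r)+Cr^q,\qquad\bar d(R)\le S(R)+CR^q .
\]
Hence $\bar d(R)\le C(R/r)^{q-1}\bar d(r)+CR^q$, which is the first claim.

Let $q=\nu$. Assumption~\ref{a2}(b) gives $|d^{(\nu)}|\le C\sum_{i<\nu}|d^{(i)}|$. By Gronwall's inequality, the Taylor remainder on $[0,T]$ is at most $CS(1)t^\nu\le CtS(t)$. Therefore $\bar d(R)\le CS(R)$ and $\bar d(r)\ge(c-Cr)S(r)$. This proves the second claim for $r$ up to some constant $r_0>0$. For $r>r_0$, apply the claim with $r_0$ and use $r\le T$.
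\end{IEEEproof}

\begin{theorem}[Achievability]\label{th:upper}
Under Assumptions~\ref{a1} and~\ref{a2} and for small $\delta$, Algorithm~\ref{alg} satisfies, for every initial state, every disturbance and every $t>0$,
\[
J(t)\le\Big(H_{p,\nu}+C\frac{\ln\lambda}\lambda\Big)\frac\ell\lambda\,\big(J^*(t)+\delta\big).
\]
\end{theorem}
\begin{IEEEproof}
Fix any competing schedule, with input $u^*$ and with $N^*$ transmissions in $[0,t)$. Its cost is at least $\delta Z$, where
\[
Z=N^*+\delta^{-1}\int_0^t|\uo-u^*|^p .
\]
Truncate all windows at $t$, and put $a_j=\int_{I_j}|\uo-u^*|^p$. Call a pair $i<j$ of windows in one epoch \emph{clean} if the competitor does not transmit in the interior of $I_i\cup\dots\cup I_j$. On this union $u^*$ is then a single plan, and that plan is a candidate in the refit on $I_i$.

\emph{Step 1: Adjacent windows.} Let $(j-1,j)$ be clean. The trajectory $z$ in force on $I_j$ has error integral at most $\max\{\theta,a_{j-1}\}$ over $I_{j-1}$, because it either passed the test in (T2) or was fitted there. Apply Lemma~\ref{lem:extra} to $\kappa(z)-u^*$ with $q=\nu$ and $R/r\le3$. The triangle inequality gives
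\begin{equation}\label{adj}
E_j\le C(\theta+a_{j-1}+a_j).
\end{equation}

\emph{Step 2: The number of epochs.} An epoch of length $T$ contains a transmission of the competitor. Suppose that an epoch ends because $E_j\ge\Theta$. Then $j\ge1$ by Theorem~\ref{th:etm}. If the epoch contains no transmission of the competitor, then~\eqref{adj} and $\Theta=\lambda\delta$ force $a_{j-1}+a_j\ge\delta$. So each completed epoch contributes at least $1$ to $Z$. The number $M$ of epochs meeting $[0,t)$ is therefore at most $Z+1$.

\emph{Step 3: The error.} An epoch has at most $C\ell$ windows, and at most $2N^*$ adjacent pairs in total are not clean. Theorem~\ref{th:etm} and~\eqref{adj} give
\begin{equation}\label{err}
\int_0^t|\eta|^p\le C(\theta\ell M+\delta Z+\Theta N^*)\le C\delta\frac\ell{\lambda^2}(Z+1).
\end{equation}

\emph{Step 4: The number of refits.} Let $q(j)$ be the least $q\in\{1,\dots,\nu-1\}$ with $(2^j\tau)^{\gamma_{q+1}}\le\theta/\lambda$, and let $q(j)=\nu$ if there is none. This function is nondecreasing.

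Consider consecutive refits in one epoch, made on $I_i$ and $I_j$. The trajectory fitted on $I_i$ is still in force on $I_j$. If the pair is clean, Lemma~\ref{lem:extra} with $q=q(j)$, $R\le2^j\tau$ and $R/r\le2^{j-i+1}$ gives
\[
\theta<E_j\le C\big(a_j+2^{\gamma_{q(j)}(j-i)}a_i+\theta/\lambda\big).
\]
The last term can be absorbed on the left, so
\begin{equation}\label{pair}
a_i+a_j\ge c\,\theta\,2^{-\gamma_{q(j)}(j-i)} .
\end{equation}
Put $G=\ell/\lambda^4$, and assign each consecutive pair to the first of the following classes that applies.
\begin{enumerate}
\item The pair is not clean. There are at most $2N^*$ such pairs in total.
\item $q(i)\ne q(j)$. There are at most $\nu-1$ such pairs per epoch.
\item $2^{\gamma_{q(j)}(j-i)}\le G$. Each window is an end of at most two pairs. By~\eqref{pair}, there are at most $CG\delta Z/\theta=C\ell Z/\lambda^2$ such pairs in total.
\item Otherwise $(\ln2)\sum_{k=i+1}^j\gamma_{q(k)}>\ln G$. These index ranges are disjoint, so there are at most $\Gamma/\ln G$ such pairs per epoch, where $\Gamma=(\ln2)\sum_{k=1}^{\bar\jmath}\gamma_{q(k)}$.
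\end{enumerate}
To bound $\Gamma$, write $\gamma_{q(k)}=1+p\sum_{q=1}^{\nu-1}\mathbf 1\{q<q(k)\}$. The condition $q<q(k)$ requires $(\theta/\lambda)^{1/(pq+1)}<2^k\tau\le T$. This holds for at most $\ell/((pq+1)\ln2)+C\ln\lambda$ indices $k$. Also $\bar\jmath\ln2\le\ell/(p+1)+C\ln\lambda$. Consequently,
\[
\Gamma\le H_{p,\nu}\,\ell+C\ln\lambda .
\]

\emph{Step 5: The total cost.} The transmissions not yet counted are the start and the first refit of each epoch, and the multiples of $h$. Since $N^*\ge t/T$, the latter number at most $2\lambda N^*+1$. Altogether,
\[
N(t)\le\Big(\frac\Gamma{\ln G}+C\frac\ell{\lambda^2}\Big)(Z+1),\qquad\ln G=\lambda-4\ln\lambda .
\]
Combine this with~\eqref{err} and Lemma~\ref{lem:track}, and take the infimum over competitors.
\end{IEEEproof}

\begin{remark}
Charging epochs to the competitor is a standard device in online algorithms~\cite{borodin,bienkowski}. The harmonic sum comes from the dynamics. Since messages are bounded, the $i$th derivative of a plan can contribute an error $\delta$ only over times longer than about $\delta^{1/(pi+1)}$. From that time scale on, it adds $p$ to the exponent in Lemma~\ref{lem:extra}. The bound holds signal by signal, so it also holds in expectation against the optimal policy for any distribution of admissible disturbances.
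\end{remark}

\subsection{Optimality Analysis}
Both lower bounds use directions that change one derivative of the plan while preserving the lower ones. By Assumption~\ref{a2}(b), for each $1\le q\le\nu$ there is a smooth vector field $X_q$ near the origin such that
\[
(D\kappa_i)X_q\equiv0\quad(0\le i<q-1),\qquad w_q:=D\kappa_{q-1}(0)X_q(0)\ne0 .
\]
Let $\psi^q_a$ be its flow. Taylor expansion in $t$ gives
\[
\partial_a\,\kappa(\phi_t(\psi^q_a(\xi)))=\frac{t^{q-1}}{(q-1)!}\big(w_q+O(t+|a|+|\xi|)\big).
\]
Hence there is a constant $h_1\in(0,\min\{h_0,1\}]$ such that, for $0\le t\le h_1$ and small $\xi,a,a'$,
\begin{equation}\label{sep}
c\,t^{q-1}|a-a'|\le|\kappa(\phi_t(\psi^q_a(\xi)))-\kappa(\phi_t(\psi^q_{a'}(\xi)))|\le Ct^{q-1}|a-a'| .
\end{equation}
We also use the ramp $\chi(t)=\min\{1,\max\{0,t-1\}\}$.

\begin{theorem}[Optimal ratio]\label{th:lower}
Under Assumptions~\ref{a1} and~\ref{a2}, as $\delta\to0$,
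\[
\CR(\delta)=\big(H_{p,\nu}+o(1)\big)\frac{\ln(1/\delta)}{\ln\ln(1/\delta)} .
\]
\end{theorem}
\begin{IEEEproof}
Theorem~\ref{th:upper} gives the upper bound. For the lower bound we construct a random disturbance, independent of the scheme's seed, in rounds of length $h_1$. Time is measured from the start of the current round.

\emph{Step 1: Stages.} Put $s_0=\delta^{1/(p+1)}$. For $t\in[s_0,h_1]$, let $\bar q(t)$ be the largest $q\le\nu$ with $t^{\gamma_q}\ge\delta$. Define
\[
q_k=\bar q(s_{k-1}),\qquad s_k=s_{k-1}(\ell\lambda)^{1/\gamma_{q_k}},\qquad
\alpha_k^p=\frac{\lambda\delta}{s_k^{\gamma_{q_k}}}=\frac\delta{\ell s_{k-1}^{\gamma_{q_k}}}\le\frac1\ell .
\]
Let $\bar k$ be the last index with $s_{\bar k}\le h_1$. Stage $k$ is the interval $(s_{k-1},s_k)$, for $1\le k\le\bar k$. Since $\gamma_{\bar q(t)}=1+p\sum_{i=1}^{\nu-1}\mathbf 1\{t\ge\delta^{1/(pi+1)}\}$,
\[
\int_{s_0}^{h_1}\gamma_{\bar q(t)}\frac{\dd t}t=H_{p,\nu}\,\ell+O(1).
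\]
A stage on which $\bar q$ is constant contributes exactly $\ln(\ell\lambda)$ to this integral. There are at most $\nu-1$ other stages. Each of them, and the final interval $(s_{\bar k},h_1)$, contributes $O(\ln(\ell\lambda))$. Therefore
\begin{equation}\label{kbar}
\bar k=(H_{p,\nu}+o(1))\,\ell/\lambda .
\end{equation}
The sequence $q_k$ is nondecreasing, and $\alpha_k$ decreases geometrically while $q_k$ is constant. Thus $\sum_k\alpha_k\le C\ell^{-1/p}$.

\emph{Step 2: The disturbance.} In each round take new independent variables $U_k$, uniform on $[0,1]$. Starting from a base point $\zeta_0$, put
\[
\zeta_k=\psi^{q_k}_{\alpha_kU_k}(\zeta_{k-1}),\qquad Y_k(t)=\kappa(\phi_t(\zeta_k)),\qquad
y=Y_0+\sum_{k=1}^{\bar k}\chi\Big(\frac t{s_{k-1}}\Big)(Y_k-Y_{k-1}).
\]
The first base point is $0$, and the next round uses $\phi_{h_1}(\zeta_{\bar k})$. By contraction, all the points $\zeta_k$ are $O(\ell^{-1/p})$, uniformly over rounds. For small $\delta$ we have $s_k\ge4s_{k-1}$. So the ramps do not overlap, $y=Y_k$ on $[s_k/2,s_k]$, and $y$ is continuous across rounds. By~\eqref{sep},
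\begin{equation}\label{beta}
|Y_k-Y_{k-1}|\le C\beta_k\ \text{ on }[0,2s_{k-1}],\qquad\beta_k:=\Big(\frac\delta{\ell s_{k-1}}\Big)^{1/p}\le\ell^{-1/p}s_{k-1}.
\end{equation}
Together with $\kappa_1(0)=0$, this gives $|y|+|\dot y|\le C\ell^{-1/p}$ almost everywhere.

Let $\sigma$ be a smooth local right inverse of $\kappa$ with $\sigma(0)=0$. Take $x(0)=0$ and $\omega=D\sigma(y)\dot y-F(\sigma(y))$. Then $|\omega|\le C\ell^{-1/p}\le\rho$, $\xo=\sigma(y)$ and $\uo=y$.

\emph{Step 3: The hindsight cost.} In each round use the single reference $z(t)=\phi_t(\zeta_{\bar k})$. By~\eqref{beta},
\[
|\eta(t)|\le C\sum_k\beta_k\mathbf 1\{t\le2s_{k-1}\}.
\]
Since $\beta_{k+1}\le\beta_k/2$, the sum is at most twice its largest term. Hence $\sup|\eta|=o(1)$ and $\int_0^{h_1}|\eta|^p\le C\bar k\delta/\ell\le C\delta/\lambda$. Lemma~\ref{lem:track} applies with one transmission per round. Over $M$ rounds,
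\[
J^*\le M\delta(1+C/\lambda).
\]

\emph{Step 4: The causal cost.} Condition on the seed, the earlier rounds and $U_1,\dots,U_{k-1}$. This fixes the plan $\pi$ in force at $s_{k-1}$. If stage $k$ costs less than $\delta$, it contains no transmission, and $\int_{s_k/2}^{s_k}|\pi-Y_k|^p<\delta$. If the last inequality holds for two values $U,U'$ of $U_k$, then~\eqref{sep} gives
\[
c\,\lambda\delta|U-U'|^p=c\,\alpha_k^ps_k^{\gamma_{q_k}}|U-U'|^p\le2^p\delta .
\]
So it holds with probability at most $C\lambda^{-1/p}$. Over $M$ rounds, the expected cost is at least $M\bar k\delta(1-C\lambda^{-1/p})$.

Average the competitive inequality over the disturbance and let $M\to\infty$. This gives $\CR(\delta)\ge(1-o(1))\bar k$, and~\eqref{kbar} completes the proof.
\end{IEEEproof}

\begin{remark}
Revealing a hidden target in nested stages is the idea of the static lower bounds in~\cite{bienkowski,fotakis}. Here successive stages hide successively higher derivatives of the plan. Step 4 does not use the form of $\pi$. The lower bound therefore also covers causal schemes whose messages are arbitrary input trajectories, including those built from disturbance observers.
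\end{remark}

\subsection{Limitation of Measured-State Schemes}
\begin{theorem}\label{th:ms}
Let Assumptions~\ref{a1} and~\ref{a2} hold with $\nu\ge2$. For small $\delta$,
\[
c\,\delta^{-1/(p+1)}\le\CR_{\rm ms}(\delta)\le C\delta^{-1/(p+1)} .
\]
The upper bound is achieved by periodic sampling with period $\tau_*=\delta^{1/(p+1)}$.
\end{theorem}
\begin{IEEEproof}
For periodic sampling, reset the reference to $\xo(t_k)$ at each transmission. Then $|\eta|\le C\tau_*$, and Lemma~\ref{lem:track} gives $J(t)\le C\tau_*^pt+\delta$. Every schedule costs at least $\delta t/T$, which proves the upper bound.

For the lower bound, put $\Delta=\delta^{1/(2p+1)}$, so that $\tau_*/\Delta\to0$. Scale $X=X_2$ so that $|X(0)|=\rho/4$, and let $\psi_a$ be its flow. Then $\kappa\circ\psi_a=\kappa$. Choose $v\in\R^m$ with $v^\top D\kappa_1(0)X(0)=1$. Rounds have length $6h_2$, where $h_2\le h_0/7$ is a small constant fixed before $\delta$. Time is again local to the round. Constants may depend on $h_2$, except those in $O(h_2)$.

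\emph{Step 1: The disturbance.} The first round starts at the origin. In each round draw $s$ independently and uniformly from $(0,\Delta)$, and define
\begin{gather*}
\zeta(t)=\phi_t(\xo(0)),\qquad z(t)=\phi_{t-s}(\psi_s(\zeta(s)))\quad(t\ge s),\\
b=\zeta+\chi\Big(\frac t{2\Delta}\Big)(z-\zeta),\qquad
\xo(t)=\psi_{a(t)}(b(t)),\qquad a(t)=\min\{t,6h_2-t\},
\end{gather*}
with $z=\zeta$ before time $s$. Let $\omega=\dot x^\circ-F(\xo)$. Then $\uo=\kappa(b)$, $\xo(s)=z(s)$ and $\xo(6h_2)=z(6h_2)$. On $[0,2\Delta]$, the curve $\xo$ does not depend on $s$.

By contraction, $\zeta$, $z$ and $b$ are $O(\Delta)$ uniformly over rounds. On $[s,4\Delta]$ we then have
\begin{equation}\label{zz}
z-\zeta=sX(0)+O(\Delta^2).
\end{equation}
Differentiating $\xo$ gives
\begin{equation}\label{om}
\omega(t)=\Big(\dot a(t)+\frac s{2\Delta}\mathbf 1\{2\Delta<t<4\Delta\}\Big)X(0)+O(h_2)+O(\Delta).
\end{equation}
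Thus $|\omega|\le\rho$ for small $h_2$ and $\delta$.

\emph{Step 2: The hindsight cost.} Use the reference $z$. Send the measured state initially, and at time $s$ of every round. The error $\eta=\kappa(b)-\kappa(z)$ vanishes outside $[s,4\Delta]$. On that interval it is $O(\Delta^2)$, by~\eqref{zz} and $D\kappa(0)X(0)=0$. Since $\Delta^{2p+1}=\delta$, Lemma~\ref{lem:track} bounds the cost of $M$ rounds by $CM\delta$.

\emph{Step 3: The slope of a measured plan.} For $0\le r\le t\le3h_2$, put
\[
\Psi(t,r)=v^\top\kappa_1(\phi_{t-r}(\xo(r))).
\]
We have $\partial_r\phi_{t-r}(\xo(r))=D\phi_{t-r}(\xo(r))\,\omega(r)$. By~\eqref{om}, for small $h_2$ and $\delta$,
\begin{equation}\label{mono}
\partial_r\Psi\ge1/2\quad\text{almost everywhere}.
\end{equation}
For $4\Delta<t\le3h_2$ we have $v^\top\dot u^\circ(t)=\Psi(t,s)$.

Call a round \emph{cheap} if the causal scheme pays at most $c_1\tau_*^p$ in it, where $c_1\le1$ is chosen below. Since $|\dot e|\le C(|e|+|u-\uo|)$, H\"older's inequality shows that in a cheap round
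\[
\sup|e|\le\frac1{6h_2}\int_0^{6h_2}|e|+\int_0^{6h_2}|\dot e|\le C\tau_* .
\]
If the plan in force at $t\in[h_2,3h_2]$ was sent at a time $r\ge s$, it was generated by $\xo(r)+e(r)$. Therefore
\begin{equation}\label{slope}
v^\top(\dot u-\dot u^\circ)(t)\ge(r-s)/2-C\tau_* .
\end{equation}
We will use the fact that a scalar function with derivative at least $g>0$ on an interval of length $l$ has $p$th-power integral at least $c\,g^pl^{p+1}$.

\emph{Step 4: Cheap rounds are unlikely.} Consider a cheap round, and let $r$ be the last transmission at or before $2h_2$. It may belong to an earlier round.

Suppose that $r\ge h_2$. The slope in~\eqref{slope} is then at least $h_2/4$ on $[2h_2,3h_2]$. If $N$ plans are used on this interval, convexity shows that the round costs at least $\delta N+cN^{-p}\ge c\tau_*^p$. We choose $c_1$ small enough to exclude this case.

Suppose that $2\Delta<r<h_2$. A single plan is used on $[h_2,2h_2]$, and its slope in~\eqref{slope} is at least $\Delta/4$. The cost is at least $c\Delta^p>\tau_*^p$, so this case is excluded too.

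Hence $r\le2\Delta$, and the input on $[h_2,2h_2]$ is the plan $\pi$ that was in force at $2\Delta$. Given the seed and the earlier rounds, $\pi$ does not depend on $s$. Write $\uo_s$ for the ideal input on $[h_2,2h_2]$ when $s$ is drawn. By~\eqref{mono}, for $s<s'$,
\[
v^\top(\dot u^\circ_{s'}-\dot u^\circ_s)\ge(s'-s)/2,\qquad\text{so}\qquad\int_{h_2}^{2h_2}|\uo_{s'}-\uo_s|^p\ge c|s'-s|^p .
\]
The values of $s$ with $\int_{h_2}^{2h_2}|\pi-\uo_s|^p\le\tau_*^p$ thus form a set of diameter at most $C\tau_*$. A round is cheap with probability at most $C\tau_*/\Delta=o(1)$.

The expected cost of $M$ rounds is at least $c_1M\tau_*^p/2$. Comparing with Step 2 and letting $M\to\infty$ gives $\CR_{\rm ms}(\delta)\ge c\tau_*^p/\delta=c/\tau_*$.
\end{IEEEproof}

\begin{remark}
Showing all candidates before revealing the useful one is the device used for static tracking in~\cite{usami}. The polynomial bound here comes from state directions that leave the input unchanged but alter its predicted slope. Once the disturbance has moved the state along such a direction, every fresh measurement generates a plan with the wrong slope. A fitted state avoids this.
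\end{remark}

\section{An Illustrative Example}\label{s5}
Take the cart-damper-spring model of~\cite{sun},
\[
\dot x_1=x_2+\omega_1,\qquad\dot x_2=-0.72\,e^{-x_1}x_1-0.336\,x_2+0.8\,u+\omega_2,\qquad|u|\le1 .
\]
Here the disturbance acts on both states, as in~\eqref{plant}, and the spring term is cut off far from the origin to make it globally Lipschitz. Let $\kappa(x)=Kx$ with the terminal gain $K=[-0.4454,\ -1.0932]$ of that paper. Then
\[
A+BK\approx\begin{bmatrix}0&1\\-1.076&-1.211\end{bmatrix},\qquad
\det\begin{bmatrix}K\\KA\end{bmatrix}\approx0.895\ne0 .
\]
The first matrix is Hurwitz. With a corresponding Lyapunov matrix $P$, Lemma~\ref{lem:local} applies with $\nu=2$ for small $\epsilon$ and $\rho$.

Since $H_{p,2}=1$ for every $p$, the optimal ratio is $(1+o(1))\ln(1/\delta)/\ln\ln(1/\delta)$, and Algorithm~\ref{alg} attains it. Any pointwise or integral trigger that sends the measured state to this controller has ratio at least of order $\delta^{-1/2}$ for $p=1$, and $\delta^{-1/3}$ for $p=2$.

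For single-input plants of orders $n=1,2,3,4$ covered by Lemma~\ref{lem:local} with $(A,K)$ observable, the constants~\eqref{H} are $\frac12,1,\frac43,\frac{19}{12}$ when $p=1$. They are $\frac13,1,\frac75,\frac{59}{35}$ when $p=2$.

\section{Conclusion and Future Work}\label{s6}
For smooth, contracting and regular predictive loops, we have determined the optimal competitive ratio of event triggering as the message price tends to zero, including its leading constant. An integral-type mechanism attains it by fitting the transmitted state to the recent past. When $\nu\ge2$, every scheme that sends the measured state is polynomially worse in this ratio.

The results are asymptotic, and the error terms decay slowly, so they do not predict the saving at a particular price. They also assume exact state measurement and a sensor able to solve~\eqref{fit} and~\eqref{msg}. Plans with active constraints, finite-horizon plans not of the form~\eqref{plan}, and noisy output feedback are not covered.

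\begin{thebibliography}{99}
\bibitem{astrom} K. J. \AA str\"om and B. Bernhardsson, ``Comparison of Riemann and Lebesgue sampling for first order stochastic systems,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2002.
\bibitem{tabuada} P. Tabuada, ``Event-triggered real-time scheduling of stabilizing control tasks,'' \emph{IEEE Trans. Autom. Control}, vol.~52, 2007.
\bibitem{lunze} J. Lunze and D. Lehmann, ``A state-feedback approach to event-based control,'' \emph{Automatica}, vol.~46, 2010.
\bibitem{heemels} W. P. M. H. Heemels, M. C. F. Donkers, and A. R. Teel, ``Periodic event-triggered control for linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~58, 2013.
\bibitem{mousavi} S. H. Mousavi, M. Ghodrat, and H. J. Marquez, ``Integral-based event-triggered control scheme for a general class of non-linear systems,'' \emph{IET Control Theory Appl.}, vol.~9, 2015.
\bibitem{lishi} H. Li and Y. Shi, ``Event-triggered robust model predictive control of continuous-time nonlinear systems,'' \emph{Automatica}, vol.~50, 2014.
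\bibitem{sun} Q. Sun, J. Chen, and Y. Shi, ``Integral-type event-triggered model predictive control of nonlinear systems with additive disturbance,'' arXiv:1805.04495.
\bibitem{andren} M. Thelander Andr\'en, B. Bernhardsson, A. Cervin, and K. Soltesz, ``On event-based sampling for LQG-optimal control,'' arXiv:1703.10489.
\bibitem{antunes} D. J. Antunes and J. P. Hespanha, ``Event-triggered control cannot improve the $\ell_2$ gain of $h_\infty$ optimal periodic control and transmit at a smaller average rate,'' arXiv:2310.17033.
\bibitem{yi} K. Yi and Q. Zhang, ``Multidimensional online tracking,'' \emph{ACM Trans. Algorithms}, vol.~8, 2012.
\bibitem{bienkowski} M. Bienkowski and S. Schmid, ``Online function tracking with generalized penalties,'' in \emph{Proc. SWAT}, 2010.
\bibitem{fotakis} D. Fotakis, ``On the competitive ratio for online facility location,'' \emph{Algorithmica}, vol.~50, 2008.
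\bibitem{usami} H. Usami, ``The cost of missed states: Online tracking with current-observation resets,'' arXiv:2610.30505.
\bibitem{michalska} H. Michalska and D. Q. Mayne, ``Robust receding horizon control of constrained nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~38, 1993.
\bibitem{mayne} D. Q. Mayne, M. M. Seron, and S. V. Rakovi\'c, ``Robust model predictive control of constrained linear systems with bounded disturbances,'' \emph{Automatica}, vol.~41, 2005.
\bibitem{dontchev} A. L. Dontchev and R. T. Rockafellar, \emph{Implicit Functions and Solution Mappings}, 2nd ed. Springer, 2014.
\bibitem{borodin} A. Borodin, N. Linial, and M. E. Saks, ``An optimal on-line algorithm for metrical task system,'' \emph{J. ACM}, vol.~39, 1992.
\end{thebibliography}
\end{document}
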